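# On the least singularity of prescribed-time gains with a stable frozen-time closed loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-feedback gain that steers every solution of a linear system to zero at a prescribed time $\tau$ must be unbounded near $\tau$. This note determines how fast it must grow for a single-input plant of order $n\ge2$ in controllable canonical form. Two classes of gains are treated: those whose frozen-time closed loop is Hurwitz near $\tau$, and continuous ones whose entries have finite or infinite limits in absolute value. In both classes, $\limsup_{t\to\tau^-}(\tau-t)^2\|K(t)\|\ge\kappa_n$, where $\kappa_2=1/4$ and, for $n\ge3$, $\kappa_n$ is the root of an explicit scalar equation. This constant is best possible for every $n$ and every such plant. It is approached by smooth gains that lie in both classes and keep the input bounded. Growth of order $(\tau-t)^{-2}$, with an unspecified constant, is also achieved by one gain that does not depend on the plant coefficients. The standard designs grow at least like $(\tau-t)^{-n}$.

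## 1 Introduction

Prescribed-time control lets the user choose the moment $\tau$ at which the state reaches zero. Linear time-varying feedbacks with this property have been obtained by state scaling (Song et al. 2017, Holloway and Krstic 2019), parametric Lyapunov equations (Zhou 2020, Xie and Zhou 2026), and time-scale transformation (Shakouri and Assadian 2022). For a single-input plant of order $n$, all these gains grow at least like $(\tau-t)^{-n}$. In an implementation the gain is commonly frozen shortly before $\tau$, which is safe only if the frozen-time closed loop is stable.

Shakouri (2022) showed that some singularity is unavoidable. Assuming that the absolute values of the closed-loop entries have finite or infinite limits, his Theorem 1 and Corollary 1 give $\|K(t)\|\to\infty$, with no rate. The closest later result known to us is due to Abdel Aal et al. (2026). They remove the limit assumption and show that the norm of the closed-loop matrix is not integrable, which excludes growth like $(\tau-t)^{-p}$ with $p<1$. They leave open the limits imposed by a given plant, such as a chain of integrators. Limitations caused by measurement noise are studied by Aldana-López et al. (2023). There is thus a gap between the necessary order $1$ and the order $n$ of the standard designs.

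This note closes the gap, constant included, for canonical-form plants and two classes of gains. The first consists of the continuous gains that satisfy Shakouri's limit assumption. The second consists of the gains that can be frozen safely. Theorem 1 gives the lower bound $\kappa_n(\tau-t)^{-2}$, in the sense of the upper limit. Theorem 2 shows that neither the order nor the constant can be improved. Theorem 3 shows that order two remains achievable when the plant coefficients are unknown. Section 4 gives an example. Theorem 3 of Shakouri (2022) states that the limit assumption implies frozen-time stability. We do not use that implication, and we verify the two properties separately.

The mechanism is parametric resonance. The last two states form an oscillator with positive damping and stiffness, which is stable when frozen but can be pumped. It then amplifies a small feedback signal taken from the other states. To move the first state by a unit amount in the remaining time, its amplitude must reach $(\tau-t)^{-(n-2)}$. For $n\ge3$, $\kappa_n$ is the stiffness threshold for such growth.

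Several tools are borrowed. The number $1/4$ is the oscillation constant of Kneser (1893). Worst-case analysis of planar systems is standard in absolute stability (Margaliot and Langholz 2003). Deliberate excitation of growing motions appears in work on Brockett's stabilization problem (Leonov 2001), and concatenation of feedbacks on shrinking intervals in Coron and Nguyen (2017). Lemma 5 uses the ansatz of von Neumann and Wigner (1929).

## 2 Preliminaries

### 2.1 Notations

We write $s=\tau-t$ and $L=-\ln s$. A dot denotes $d/dt$ and a prime denotes $d/dL$, so $z'=s\dot z$ and $z''=s^2\ddot z-z'$. For a scalar function $z$, put $Z=(z,z')$. The unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm or its induced norm. The results are unchanged if the gain is measured in another $p$-norm. The letter $M$ denotes positive constants that may change from line to line but depend neither on time nor on the solution. Throughout, $m=n-2$.

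### 2.2 Problem Formulation

Let $n\ge2$, and let $\dot x=Fx+Gu$ be the plant

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=fx+u,\tag{1}$$

where $f$ is a constant row. A *gain* is a piecewise continuous function $K:[0,\tau)\to\mathbb R^{1\times n}$, applied as $u=K(t)x$.

**Definition 1.** A gain is called

1. *prescribed-time attractive (PTA)* if every closed-loop solution tends to zero as $t\to\tau^-$;
2. *freezable* if $F+GK(t)$ is Hurwitz for all $t$ sufficiently close to $\tau$;
3. *regular* if it is continuous and each $|K_i(t)|$ has a limit in $[0,\infty]$ as $t\to\tau^-$.

We measure the singularity by

$$S(K)=\limsup_{t\to\tau^-}\,(\tau-t)^2\|K(t)\|.\tag{2}$$

**Problem 1.** What is the infimum of $S(K)$ over the PTA gains that are regular or freezable?

**Problem 2.** Can one gain with $S(K)<\infty$ be PTA and freezable for every $f$?

For $\kappa>1/4$ and $\mu>0$, define

$$\ell_\kappa=\frac{\arccos\big(-1/(2\sqrt\kappa)\big)}{\sqrt{\kappa-1/4}},\qquad 
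\Psi(\kappa,\mu)=\sqrt\kappa\,e^{-(\mu+1/2)\ell_\kappa}\frac{\mu^\mu}{(\mu+1)^{\mu+1}}.\tag{3}$$

Since $\ell_\kappa$ decreases from $\infty$ to $0$, the function $\Psi(\cdot,\mu)$ increases from $0$ to $\infty$. Set $\kappa_2=1/4$, and for $n\ge3$ let $\kappa_n$ be the unique solution of

$$\Psi(\kappa_n,n-2)=1.\tag{4}$$

## 3 Main Results

We first prove the lower bound and then give two constructions. Corollary 1 answers Problem 1, and Theorem 3 answers Problem 2. All three theorems rest on the oscillator

$$z''+\alpha(L)z'+\omega(L)z=0,\tag{5}$$

with piecewise continuous coefficients. For $(\alpha,\omega)=(1,\kappa)$ and $\nu=\sqrt{\kappa-1/4}$, the solution with $Z(0)=e_1$ is $e^{-L/2}(\cos\nu L+\sin(\nu L)/(2\nu))$. Its first zero is at $\ell_\kappa$, where

$$Z(\ell_\kappa)=-\sqrt\kappa\,e^{-\ell_\kappa/2}e_2.\tag{6}$$

**Lemma 1.** *Let $\Psi(\kappa,\mu)\le1$. There is a constant $M$, depending only on $\kappa$ and $\mu$, such that every solution of (5) with $\alpha\ge1$ and $0\le\omega\le\kappa$ satisfies $\|Z(L_2)\|\le Me^{\mu(L_2-L_1)}\|Z(L_1)\|$ for $L_2\ge L_1$.*

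**Proof.** The zeros of a nontrivial solution are simple. Consider an interval without interior zeros, say with $z>0$. Since $(e^{\int\alpha}z')'\le0$, it consists of a rising part ($z'>0$) followed by a falling part ($z'\le0$). Either part may be empty.

On the rising part, $z''\le-z'$. At distance $\ell$ from its initial state $(z_0,z_0')$,

$$0\le z'\le e^{-\ell}z_0',\qquad z\le z_0+(1-e^{-\ell})z_0'.$$

On the falling part, $\rho=-z'/z\ge0$ satisfies $\rho'=\rho^2-\alpha\rho+\omega\le\rho^2-\rho+\kappa$. Define

$$\phi(\rho)=\exp\int_0^\rho\frac{\mu+p}{p^2-p+\kappa}\,dp.$$

Then $(\ln(z\phi(\rho)))'\le\mu$, with equality when $(\alpha,\omega)=(1,\kappa)$. The equality case and (6) give

$$\lim_{\rho\to\infty}\phi(\rho)/\rho=e^{(\mu+1/2)\ell_\kappa}/\sqrt\kappa.$$

In particular, $z\phi(\rho)$ is bounded above and below by constant multiples of $\|Z\|$. The claim therefore holds on intervals without interior zeros.

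Let $L_a<L_b$ be consecutive zeros, and let the rising part between them have length $\ell$. The two estimates give

$$e^{-\mu(L_b-L_a)}\frac{|z'(L_b)|}{|z'(L_a)|}\le\sqrt\kappa\,e^{-(\mu+1/2)\ell_\kappa}\,e^{-\mu\ell}(1-e^{-\ell})\le\Psi(\kappa,\mu)\le1.$$

Any interval splits into such arcs and at most two pieces without interior zeros. ∎

**Theorem 1.** *If a PTA gain for (1) is freezable or regular, then $S(K)\ge\kappa_n$.*

**Proof.** Suppose that $S(K)<\kappa<\kappa_n$. Put $a=f+K$, $z=x_{n-1}$ and $y=(x_1,\dots,x_m)$, where $y$ is absent if $n=2$. Then

$$z''+\alpha z'+\omega z=cy,\qquad \alpha=1-sa_n,\quad\omega=-s^2a_{n-1},\quad c=s^2[a_1,\dots,a_m].\tag{7}$$

For large $L$, the row $c$ is bounded and $\omega\le\kappa$. Below, $L_0$ is large and $M$ does not depend on $L_0$.

*Step 1: signs.* We claim that, for large $L$,

$$\alpha\ge1,\qquad\omega\ge-Ms^2.\tag{8}$$

For a freezable gain this holds because a monic Hurwitz polynomial has positive coefficients.

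For a regular gain, each $a_i$ is bounded, tends to $+\infty$, or tends to $-\infty$. Liouville's formula and attractivity give $\int_0^ta_n\to-\infty$. Hence $a_n\to-\infty$ and $\alpha\ge1$. It remains to exclude $a_{n-1}\to+\infty$, in which case $\omega\le0$ for $L\ge L_0$.

In that case take a nontrivial solution with $z(L_0)=0$, and put $z^*=\sup_{L\ge L_0}|z|$. Integrating (1) backward from $\tau$ gives $\|y\|\le Mz^*e^{-L}$. Thus $z^*>0$, and $|cy|\le M_1z^*e^{-L}$ for a constant $M_1>0$ independent of $L_0$. The function $\beta=5M_1z^*e^{-(L+L_0)/2}$ satisfies

$$\beta''+\alpha\beta'+\omega\beta\le-\beta/4<-|cy|.$$

So $p=\pm z-\beta$ satisfies $p''+\alpha p'+\omega p>0$ and has no positive interior maximum. It is negative at $L_0$ and tends to zero, so $|z|\le\beta$. This gives $z^*\le5M_1e^{-L_0}z^*$, which is false for large $L_0$. Hence (8) holds.

*Step 2: $n=2$.* Start from $Z(L_0)=e_1$ and put $\rho=-z'/z$. Near $\rho=1/2$ we have $\rho'\le\rho^2-\rho+\kappa<0$. Hence $\rho<1/2$ for all $L\ge L_0$, and $z\ge e^{L_0/2}\sqrt s$. Attractivity gives $z=-\int_t^\tau x_2=o(s)$, a contradiction.

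*Step 3: $n\ge3$.* We may take $\kappa>1/4$. Since $\Psi(\kappa,m)<1$, there is $\mu\in(0,m)$ with $\Psi(\kappa,\mu)\le1$. Start from $x=e_1$ at $L_0$, so that $Z(L_0)=0$ and

$$\|y(L)\|\le M\Big(1+\int_{L_0}^Le^{-\xi}|z(\xi)|\,d\xi\Big).$$

Let $N$ be the maximum of $e^{-\mu(L-L_0)}\|Z(L)\|$ on an arbitrary interval $[L_0,L_1]$. Apply Lemma 1 with $\max(\omega,0)$ in place of $\omega$. By (8), variation of constants and Fubini's theorem,

$$N\le M\int_{L_0}^{L_1}e^{-\mu(L-L_0)}\big(\|y\|+s^2|z|\big)\,dL\le M+Me^{-L_0}N.$$

For large $L_0$ we obtain $|z|\le Me^{\mu(L-L_0)}$ for all $L\ge L_0$. As $x_1^{(m)}=z$, Taylor's formula gives

$$|x_1-1|\le\int_{L_0}^\infty e^{-mL}|z|\,dL\le\frac{Me^{-mL_0}}{m-\mu}<\frac12.$$

So $x_1$ does not tend to zero, a contradiction. ∎

For the constructions we change coordinates. Fix $\delta\in(0,1]$, keep $y=(x_1,\dots,x_m)$, and from now on let

$$z=\Big(\frac d{dt}+\delta\Big)^mx_1=\sum_{i=0}^m\binom mi\delta^{m-i}x_{i+1}.$$

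In the coordinates $(y,z,\dot z)$, the plant is $\dot y=Hy+e_mz$, $\ddot z=\tilde fx+u$. Here $H$ is the companion matrix of $(\lambda+\delta)^m$ and $\tilde f$ is a constant row.

Let $E$ be the invertible matrix with columns $H^ie_m/i!$, $0\le i<m$. Put $w=E^{-1}e^{Hs}y$ and $h(s)=sE^{-1}e^{Hs}e_m$, so that

$$h_i(s)=s^i(1+O(s)),\qquad1\le i\le m.\tag{9}$$

A *schedule* is a piecewise continuous triple $(\alpha,\omega,c)$ of functions of $L$ such that $\alpha-1$ and $\omega$ stay in a compact subset of $(0,\infty)$, and the row $c$ tends to zero. Together with a constant row $K_0$, it defines the feedback

$$u=K_0x-\frac{\alpha-1}s\,\dot z-\frac\omega{s^2}\,z+\frac{cw}{s^2}.\tag{10}$$

With $X=(Z,w)$, the closed loop is

$$z''+\alpha z'+\omega z=cw+d,\qquad w'=h(s)z,\qquad d=s^2(\tilde f+K_0)x.\tag{11}$$

Note that $\|x\|\le M\|X\|/s$, and hence $|d|\le Ms\|X\|$.

**Lemma 2.** *Given $\delta$, $K_0$ and a schedule, there is a smooth regular gain $K$ that is freezable for every $f$ and satisfies $S(K)\le(1+\delta)^m\sup\omega$. If, for some $f$ and $r>0$, all solutions of (11) are $O(e^{-(r+3)L})$, then the corresponding plant under $u=Kx$ satisfies*

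$$\|x(t)\|+|u(t)|\le M(\tau-t)^r\|x(0)\|,\qquad0\le t<\tau.\tag{12}$$

**Proof.** Let $K^\circ$ be the gain (10). Mollify the schedule locally, using a partition of unity. The result is a smooth schedule with no larger $\sup\omega$. Do this so finely that its gain $K$ satisfies

$$\int_0^\tau\exp\Big(2\int_0^t\|K^\circ\|\Big)\|K-K^\circ\|\,dt<\infty.$$

For any $f$, let $\Phi^\circ$ and $\Phi$ be the two fundamental matrices. Then $(\Phi^\circ)^{-1}\Phi$ solves a linear equation with the integrable coefficient $(\Phi^\circ)^{-1}G(K-K^\circ)\Phi^\circ$, so it is bounded. Under the decay hypothesis, $\Phi^\circ$ and $\Phi$ are therefore both $O(s^{r+2})$. Since $K=O(s^{-2})$, this gives (12).

For $0\le i\le m$ we have

$$s^2K_{i+1}=-\omega\binom mi\delta^{m-i}+o(1),\qquad sK_n=-(\alpha-1)+o(1).\tag{13}$$

So every entry tends to $-\infty$, and the bound on $S(K)$ follows.

Finally, suppose $\lambda$ is a frozen-time eigenvalue with $\operatorname{Re}\lambda\ge0$. Its eigenvector satisfies $y=(\lambda I-H)^{-1}e_mz$, so $\|y\|\le M|z|$ and $z\ne0$. With $p=s\lambda$, the remaining equation gives

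$$|p^2+(\alpha-1)p+\omega|\le o(1)\,(1+|p|).$$

By compactness of the range of $(\alpha-1,\omega)$, the left side is at least $(1+|p|)^2/M$ on $\operatorname{Re}p\ge0$. This is impossible for small $s$. ∎

**Definition 2.** Let $g>m\ge1$, $\Lambda>0$ and $D(\xi)=\min(g\xi,-\Lambda\xi)$. A *pulse with rates $(g,\Lambda)$* consists of coefficients $(\alpha_*,\omega_*)$ on $\mathbb R$ and a solution $\zeta$ of the corresponding equation (5), such that:

1. $\alpha_*-1$ and $\omega_*$ stay in a compact subset of $(0,\infty)$;
2. $|\zeta(\xi)|+|\zeta'(\xi)|\le Me^{D(\xi)}$;
3. the transition matrix from $\xi_1$ to $\xi_2\ge\xi_1$ has norm at most $Me^{D(\xi_2)-D(\xi_1)}$.

Its *moments* are $J_i=\int_{\mathbb R}\zeta(\xi)e^{-i\xi}\,d\xi$, $1\le i\le m$.

Fix a smooth function $R$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take a pulse, a row $q\in\mathbb R^{1\times m}$, and times $1\le V+1\le T\le W$. The *stage* on $[V,W]$ with peak $T$ uses $(\alpha,\omega)(L)=(\alpha_*,\omega_*)(L-T)$. To define $c$, put

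$$\psi(L)=R(L-V)\zeta(L-T),\qquad\gamma(L)=\int_V^Lh(e^{-\xi})\psi(\xi)\,d\xi.$$

The function $\chi=\psi''+\alpha\psi'+\omega\psi$ vanishes after $V+1$. Set $c=\chi q/(1+q\gamma(L))$ on $[V,V+1]$ and $c=0$ afterward.

**Lemma 3.** *Let $d=0$, and let $\varepsilon=\|q\|e^{-g(T-V)}$ be sufficiently small. Then $\|c\|\le M\varepsilon$ and the following hold, with constants independent of $V,T,W,q$.*

1. *If $Z(V)=0$, then $z=(qw(V))\psi$ and $w(L)=(I+\gamma(L)q)w(V)$.*
2. *$\|X(L_2)\|\le Me^{g\min(L_2,T)-g\min(L_1,T)}\|X(L_1)\|$ for $V\le L_1\le L_2\le W$.*
3. *$\|Z(W)\|\le Me^{g(T-V)-\Lambda(W-T)}\|X(V)\|$.*

**Proof.** On $[V,V+1]$, both $\chi$ and $\gamma$ are $O(e^{-g(T-V)})$. This bounds $c$. The functions in item 1 give $cw=\chi\,qw(V)$, so they solve (11).

On $[V,V+1]$ all coefficients of (11) are uniformly bounded. Afterward $Z$ solves (5), and $w$ is obtained by integrating $hz$ with $\|h\|\le Me^{-L}$. Items 2 and 3 now follow from Definition 2. ∎

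The next lemma shows that the threshold in Lemma 1 is exact for $\mu=m$, while decay can be made arbitrarily fast.

**Lemma 4.**

1. *For $\kappa>1/4$ and $\Lambda>0$, there are periodic piecewise constant coefficients $\alpha>1$ and $0<\omega\le\kappa$ for which the transition matrices of (5) have norm at most $Me^{-\Lambda(L_2-L_1)}$, $L_2\ge L_1$.*
2. *For $n\ge3$ and $\kappa>\kappa_n$, there is $g>m$ such that, for every $\Lambda>0$, some pulse with rates $(g,\Lambda)$ has $\omega_*\le\kappa$ and $J_1,\dots,J_m\ne0$.*

**Proof.** For small $\eta>0$, consider three phases with constant coefficients.

| Transition matrix | $(\alpha,\omega)$ | Length |
|---|---|---|
| $\mathcal F$ (fall) | $(1+\eta,\ \kappa)$ | $\ell_\kappa$ |
| $\mathcal C$ (coast) | $(1+\eta,\ \eta)$ | $\ln(1+1/m)$ |
| $\mathcal B$ (brake) | $(\eta^{-2},\ \eta)$ | $\eta$ |

All three matrices converge as $\eta\to0$. The limit of $\mathcal Fe_1$ is (6), the first entry of $\mathcal Ce_2$ tends to $1/(m+1)$, and $\mathcal B\to\operatorname{diag}(1,0)$.

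Consequently $\mathcal{BFB}\to0$, while the length of this cycle stays bounded. Repeating it with a small enough $\eta$ proves item 1.

For item 2, use the phases with some $\kappa'\in(\kappa_n,\kappa)$ in place of $\kappa$. The limit of $\mathcal{BCF}$ has a zero second row. Its nonzero eigenvalue has modulus

$$\frac{\sqrt{\kappa'}\,e^{-\ell_{\kappa'}/2}}{m+1}=\Psi(\kappa',m)\,e^{m(\ell_{\kappa'}+\ln(1+1/m))},$$

and $\Psi(\kappa',m)>1$. For a fixed small $\eta$, this cycle therefore has a simple real dominant multiplier with growth exponent $g>m$.

Repeat this cycle on $\xi<0$, and let $\zeta$ be its dominant Floquet solution. Continue $\zeta$ to $\xi>0$ with the coefficients of item 1 for $\kappa'$ and $\Lambda$. This is a pulse, and $g$ does not depend on $\Lambda$.

To make the moments nonzero, choose a short closed interval on which $\zeta\neq0$ and the coefficients are constant. Add to $\zeta$ a small multiple of a smooth nonnegative bump supported there, and redefine $\omega_*=-(\zeta''+\alpha_*\zeta')/\zeta$ on that interval. For small multiples this is still a pulse with $\omega_*\le\kappa$. Each $J_i$ is a nonconstant affine function of the multiple, so only finitely many values must be avoided. ∎

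**Theorem 2.** *For every plant (1), every $\kappa>\kappa_n$ and every $r>0$, there is a smooth gain that is regular and freezable, satisfies (12), and has $S(K)\le\kappa$.*

**Proof.** Choose $\delta$ so that $\bar\kappa=\kappa/(1+\delta)^m>\kappa_n$. Take $K_0=-\tilde f$, so that $d=0$. By Lemma 2, it suffices to find a schedule with $\omega\le\bar\kappa$ and $X=O(e^{-(r+3)L})$. On any bounded initial interval we may use $(\alpha,\omega,c)=(2,1/8,0)$. For $n=2$, item 1 of Lemma 4 finishes the proof.

Let $n\ge3$. Take $g$ from item 2 of Lemma 4 for $\bar\kappa$, and choose $\theta>2$ with $g(1-2/\theta)>m$. Then take the pulse with

$$\Lambda=(gn+2r+6)\,\theta^{n-1}.$$

For all large $k$, stage $k$ occupies $[V_k,V_{k+1}]$, where $V_k=\theta^k$, and has peak $T_k=V_{k+1}/2$. Let $\gamma_k$ be the final value of $\gamma$ in this stage. It does not depend on the row $q$. By (9) and dominated convergence,

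$$(\gamma_k)_i=e^{-iT_k}(J_i+o(1)).$$

Consider the matrix $\Gamma_k=[\gamma_k,\dots,\gamma_{k+m-1}]$. Since $T_{k+1}-T_k\to\infty$ and all $J_i\neq0$, the rearrangement inequality shows that one term dominates its determinant. It also bounds each cofactor $\Delta$ of the first column:

$$|\det\Gamma_k|\ge\frac1M\exp\Big(-\sum_{l=0}^{m-1}(m-l)T_{k+l}\Big),\qquad
|\Delta|\le M\exp\Big(-\sum_{l=1}^{m-1}(m-l)T_{k+l}\Big).$$

In stage $k$ use $q_k=-e_1^T\Gamma_k^{-1}$. Then $\|q_k\|\le Me^{mT_k}$, and

$$\|q_k\|e^{-g(T_k-V_k)}\le Me^{(m-g(1-2/\theta))T_k}\to0.$$

So Lemma 3 applies for large $k$, and $c\to0$.

The matrix $P_k=I+\gamma_kq_k$ annihilates $\gamma_k$ and fixes $\gamma_{k+1},\dots,\gamma_{k+m-1}$. Hence $P_{k+m-1}\cdots P_k$ annihilates every column of $\Gamma_k$ and is zero, as in deadbeat control.

Let $\mathcal T_k$ be the transition matrix of stage $k$, and let $\hat{\mathcal T}_k$ be the same matrix with its two $Z$-rows replaced by zero. By Lemma 3, both have norm at most $Me^{gT_k}$, and they differ by at most $Me^{(g-\Lambda)T_k}$. Moreover, $\hat{\mathcal T}_k$ maps into $\{Z=0\}$ and acts on this subspace as $P_k$. Thus $\hat{\mathcal T}_{k+m}\cdots\hat{\mathcal T}_k=0$, and telescoping gives

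$$\|\mathcal T_{k+m}\cdots\mathcal T_k\|\le M\exp\big(g(T_k+\dots+T_{k+m})-\Lambda T_k\big).$$

If $L$ lies in stage $k+m+1$, then $L\le2\theta^{n-1}T_k$. Item 2 of Lemma 3 yields

$$\|X(L)\|\le Me^{(gn\theta^{n-1}-\Lambda)T_k}\|X(V_k)\|\le Me^{-(r+3)L}\|X(V_k)\|.$$

Taking $L=V_{k+n}$ shows that the sequence $X(V_k)$ is bounded. The same inequality then gives the required decay. ∎

**Corollary 1.** *For every plant (1), the infimum in Problem 1 is $\kappa_n$. It is unchanged if the gain must be smooth, regular and freezable, with bounded input. For every controllable single-input pair $(F,G)$ of order $n\ge2$, there is a freezable PTA gain that is $O((\tau-t)^{-2})$, and there is none that is $o((\tau-t)^{-2})$.*

**Proof.** Combine Theorems 1 and 2. For the last statement, bring the pair to the form (1) by a constant change of coordinates. ∎

**Remark 1.** For fixed $\vartheta>0$, we have $\Psi(\vartheta^2m^2,m)\to\vartheta e^{-1-\pi/(2\vartheta)}$. Hence $\kappa_n/n^2\to\vartheta_*^2\approx16.15$, where $\vartheta_*(\ln\vartheta_*-1)=\pi/2$.

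**Remark 2.** By (13), $s^2/\omega$ times the frozen-time characteristic polynomial tends to $(\lambda+\delta)^m$. So $n-2$ frozen-time eigenvalues converge to $-\delta$. Only two diverge, although all $n$ states vanish at $\tau$.

The proof of Theorem 2 uses exact cancellations, and so it needs $f$. Without $f$, we reduce the components of $w$ one at a time, using pulses with only one nonzero moment.

**Lemma 5.** *For $g>m$ and $1\le j\le m$, there is a pulse with rates $(g,g)$ such that $J_j\ne0$ and $J_i=0$ for $i\ne j$.*

**Proof.** Let $\nu$ be large and $\alpha_*=2g$. For $\xi\ge0$, take $\zeta_0=e^{-g\xi}\sin\nu\xi$ and $\omega_*=g^2+\nu^2$. For $\xi<0$, take

$$\zeta_0=e^{g\xi-(g/\nu)\sin2\nu\xi}\sin\nu\xi,\qquad\omega_*=g^2+\nu^2-8g\nu\sin2\nu\xi-16g^2\sin^4\nu\xi.$$

Substitution shows that $\zeta_0$ is a $C^1$ solution of (5). On $\xi<0$ the coefficients are periodic, and by Liouville's formula the growth exponents are $g$ and $-3g$. So this is a pulse for large $\nu$.

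Its moments are $O(\nu^{-2})$. Indeed, expand $e^{-(g/\nu)\sin2\nu\xi}=1-(g/\nu)\sin2\nu\xi+O(\nu^{-2})$. The leading terms contribute

$$\frac{\nu}{(g+i)^2+\nu^2}-\frac{\nu}{(g-i)^2+\nu^2}=O(\nu^{-3}).$$

The next term contributes $O(\nu^{-2})$, because $\sin2\nu\xi\,\sin\nu\xi$ has mean zero.

Fix smooth functions supported in $(0,1)$ that are biorthogonal to $e^{-\xi},\dots,e^{-m\xi}$. Adding a combination of them to $\zeta_0$, with coefficients $O(\nu^{-2})$, gives a function $\zeta$ with $J_j=\nu^{-2}$ and all other moments zero.

The residual $p=\zeta''+\alpha_*\zeta'+\omega_*\zeta$ is $O(1)$ and is supported in $[0,1]$. On that interval, $N=\zeta^2+\zeta'^2/\nu^2$ is bounded away from zero, uniformly for large $\nu$. Replace $\alpha_*$ by $\alpha_*-p\zeta'/(\nu^2N)$ and $\omega_*$ by $\omega_*-p\zeta/N$. Then $\zeta$ solves (5). The two changes are $O(1/\nu)$ and $O(1)$ and have compact support, so Definition 2 still holds for large $\nu$. ∎

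**Theorem 3.** *For every $n\ge2$, $\tau>0$ and $r>0$, there is a smooth regular gain with $S(K)<\infty$ that is freezable and satisfies (12) for every plant (1). The constant in (12) and the interval on which freezing is safe may depend on $f$.*

**Proof.** Take $\delta=1$ and $K_0=0$. By Lemma 2, we need a schedule, independent of $f$, for which $X=O(e^{-(r+3)L})$ whenever $|d|\le Ms\|X\|$. Write $X_0=Z$ and $X_i=w_i$. Let $g$ be large, depending only on $n$ and $r$. The letter $C$ denotes constants that depend only on $n$.

*Step 1: the schedule.* After an initial interval, time is divided into rounds. In a round that starts at $L=B$, put $\sigma=e^{-B}$ and use two kinds of pieces.

- The piece $Q_0$ has $(\alpha,\omega,c)=(2g,\ g^2+1,\ 0)$ and length $B/g$.
- For $1\le j\le m$, the piece $U_j$ is a stage built from the pulse of Lemma 5. If it starts at $V$, put $\ell=jV/(g-j-1)$, $T=V+\ell$, $W=V+2\ell$ and $q=-e_j^T/\gamma_j(W)$.

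In this proof, $\gamma_i$ denotes the $i$th entry of $\gamma$. Define $Q_j$ recursively as the sequence

$$Q_{j-1},\quad Q_{j-1},\quad U_j,\quad Q_{j-1},$$

in chronological order. A round is one copy of $Q_m$.

The number of pieces depends only on $n$, so the length of a round lies between $B/g$ and $CB/g$. Within the round, $\sigma^{1+C/g}\le s\le\sigma$. We write $a\lesssim b$ for $\|a\|\le M\sigma^{-C/g}b$, where $M$ may depend on $g$ and $f$ but not on the round. The symbols $X$ and $X^+$ denote the states before and after a piece or sequence.

*Step 2: the effect of $U_j$.* We have $g\ell=jT+\ell$, so $\sigma^{-j}\le e^{g\ell}\lesssim\sigma^{-j}$. By (9) and the exponential decay of the pulse on both sides,

$$e^{iT}\gamma_i(W)-J_i\lesssim\sigma.$$

Hence, for large $g$ and $B$, we have $\|q\|e^{-g\ell}=O(e^{-\ell})$. So Lemma 3 applies and $c\to0$. Also, $\gamma_i(W)/\gamma_j(W)\lesssim\sigma^{i-j+1}$ for $i\ne j$.

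Let $\bar X$ be the solution with $d=0$ and initial state $(0,w(V))$. By item 1 of Lemma 3,

$$\bar X_0^+\lesssim\|X\|,\qquad\bar X_j^+=0,\qquad\bar X_i^+-X_i\lesssim\sigma^{i-j+1}\|X\|\quad(i\ne0,j).$$

Put $\rho=\|X_0\|+\sigma\|X\|$. Since $\int_V^Ws\,dL\le\sigma$, item 2 of Lemma 3 and Gronwall's inequality give $\|X(L)-\bar X(L)\|\le Me^{g\ell}\rho$ throughout the stage. Both solutions satisfy $w_i'=h_iz$ with the same initial $w$. Integrating this equation gives

$$X_j^+\lesssim\rho,\qquad X_i^+-X_i\lesssim\sigma^{i-j}\rho\quad(i\ne j).\tag{14}$$

The case $i=0$ follows directly from the bounds on $X(L)-\bar X(L)$ and $\bar X_0^+$.

*Step 3: the effect of $Q_j$.* Define $|X|_j=\sum_{i=0}^m\sigma^{\max(j-i,0)}\|X_i\|$. We claim that every copy of $Q_j$ in the round satisfies

$$X_i^+\lesssim\sigma|X|_j\quad(i\le j),\qquad X_i^+-X_i\lesssim\sigma^{i-j}|X|_j\quad(i>j).\tag{15}$$

During $Q_0$ the state stays below $M\|X\|$. The unforced oscillator contracts by $M\sigma$, and $d$ contributes at most $M\sigma\|X\|$. Integrating $w_i'=h_iz$ completes (15) for $j=0$.

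Assume (15) for $j-1$, and normalize $|X|_j=1$. Then $|X|_{j-1}\le\sigma^{-1}$. The four parts of $Q_j$ act as follows.

1. After the first $Q_{j-1}$, every component is $\lesssim1$.
2. After the second, the components with $i<j$ are $\lesssim\sigma$ and the others are $\lesssim1$. So $\rho\lesssim\sigma$.
3. After $U_j$, by (14), the components with $i\le j$ are $\lesssim\sigma^{i-j+1}$ and the others are $\lesssim1$. So the state has $|\cdot|_{j-1}\lesssim1$, and component $j$ is $\lesssim\sigma$.
4. After the last $Q_{j-1}$, all components with $i\le j$ are $\lesssim\sigma$.

Each part changes a component with $i>j$ by $\lesssim\sigma^{i-j}$. This proves (15).

*Step 4: decay.* Let $B_k$ be the starting times of the rounds. They tend to infinity. By (15) with $j=m$, for large $g$ and all sufficiently large $k$,

$$\|X(B_{k+1})\|\le e^{-B_k/2}\|X(B_k)\|.$$

Since $B_k\ge g(B_{k+1}-B_k)/C$, multiplying these inequalities gives $X(B_k)=O(e^{-gB_k/(2C)})$. Within round $k$ we have $L\le2B_k$, and by the bounds in Steps 2 and 3 the state grows by at most $Me^{CB_k}$. Choosing $g$ with $g/(2C)-C\ge2(r+3)$ gives the required decay. ∎

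## 4 Example

Solving (4) numerically gives the following values.

| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\kappa_n$ | 0.25 | 36.5 | 101.8 | 199.4 |

Consider the plant in Section 4 of Shakouri (2022), which is (1) with $n=4$ and $f=[10,\ 20,\ 30,\ 40]$. The gain used there has first entry $-10^4(\tau-t)^{-4}$. By Theorem 1, every regular or freezable PTA gain for this plant has $S(K)\ge\kappa_4\approx101.8$. By Theorem 2, there is a smooth gain with both properties and bounded input such that $\|K(t)\|\le102\,(\tau-t)^{-2}$ near $\tau$. By Theorem 3, the exponent can be lowered from $4$ to $2$ without knowing $f$.

To see the resonance, take $\kappa=110$ in the limiting cycle of Lemma 4. The fall has length about $0.154$ and the coast has length $\ln(3/2)\approx0.405$. One cycle divides the remaining time by about $1.75$ and multiplies the amplitude by about $3.24$. The amplitude therefore grows roughly like $(\tau-t)^{-2.10}$, slightly faster than the rate $(\tau-t)^{-2}$ needed to act on $x_1$.

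This margin requires $\theta>43$ in the proof of Theorem 2. The nearly optimal gains thus work on extremely small time scales. They establish sharpness and are not proposed as practical tunings.

## 5 Conclusions

For single-input canonical-form plants of order $n\ge2$, the least singularity of a regular or freezable prescribed-time gain has order two, whatever the value of $n$. The infimum of its coefficient is exactly $\kappa_n$. Order two also suffices for one gain that serves all plant coefficients, although the best constant for such a gain is not determined here. We have not decided whether the infimum $\kappa_n$ is attained, and the lower bound makes no claim about gains that are neither regular nor freezable.
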